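# Thompson Sampling Can Outperform Its Oracle in Partially Observable Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partially observable contextual bandits, rewards are linear in hidden contexts, and the policy sees noisy linear measurements of these contexts. The existing analysis treats the best linear predictor of the reward as the most that can be learned, and compares Thompson sampling with an oracle that knows this predictor. However, the algorithm fits only the observations that it selects. We ask what it learns from them when the sensing noise is bounded, and find that selection among many arms removes the bias caused by the noise. For Gaussian contexts, a large number $N$ of arms with arm-specific parameters, and bounded noise of any magnitude, we establish the following under regularity conditions. (i) After polynomially many rounds, the unmodified algorithm estimates the parameters of the *noiseless* problem, with an error that vanishes as $N$ grows. (ii) Its regret per round against a policy with a noiseless sensor is $O(\log\log N/\sqrt{\log N})$, whereas that of the linear oracle generically grows like $\sqrt{\log N}$. (iii) For uniform and similar noise, no policy attains a better order, even if it knows the model. For weak skewed noise and identical arms, we also compute the leading-order advantage over the oracle for every fixed $N$. It is positive exactly when $N\ge4$.

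## 1 Introduction

Contextual bandits model repeated decisions that are informed by side information. When this information comes from a sensor, the reward depends on a context $x$, but the policy observes only $y=Ax+\xi$. Regressing rewards on $y$ then gives coefficients that are shrunk and rotated by the noise $\xi$. This is the attenuation bias of errors-in-variables regression, and the resulting coefficients define the best linear unbiased predictor of the reward.

Park and Faradonbeh (2024) take the policy that knows these coefficients as their benchmark. We call it the *linear oracle*. For Thompson sampling with arm-specific parameters, they give square-root estimation rates and poly-logarithmic regret relative to it. Their conditional sub-Gaussianity assumption makes the expected reward exactly linear in $y$, as it is when contexts and noise are both Gaussian. For Gaussian contexts and bounded noise, such as dithered quantization error, this linearity generally fails. Least squares then depends on which observations enter the fit, and the algorithm chooses them itself. So, what does Thompson sampling learn, and is it better or worse than the oracle it was designed to imitate?

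Earlier work mostly treats this dependence as a defect. Yun et al. (2017) observe numerically that the linear oracle is not optimal for non-Gaussian contexts, and design a corrected policy using the noise covariance. Guo et al. (2023) combine known error variances with importance weights. Uncorrected algorithms can fail to converge under misspecification (Guo and Xu, 2025), or settle on wrong beliefs (Dai et al., 2026). General guarantees for misspecified linear bandits lose, in each round, a multiple of the approximation error (Lattimore et al., 2020; Foster et al., 2020). In our setting, the uniform approximation error is a constant that does not decrease with the number of arms.

The closest positive results show that a linear model needs to be accurate only near the decisions being made. Besbes and Zeevi (2015) prove this for one-dimensional pricing. Liu et al. (2023) use a self-bounding argument for LinUCB, assuming that the error is a small multiple of the suboptimality gap. Banerjee and Gopalan (2023) describe finite instances on which every weighted fit gives the right decision. Separately, the use of extreme observations to remove bias is known in econometrics as identification at infinity (Chamberlain, 1986), and it has been applied to measurement error (Pei and Shen, 2016; Wang and Miao, 2024). We draw on both ideas.

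We show that Thompson sampling carries out identification at infinity by itself. An arm wins against many competitors only when its observation is extreme. Its bounded noise is then close to one extreme point of the noise support. So, among the selected observations, the noise is nearly constant while the context still varies, and attenuation disappears. The algorithm approaches a policy with a noiseless sensor at the optimal rate in $N$, while the linear oracle can earn an arbitrarily small fraction of that reward. To our knowledge, this is the first result showing that an uncorrected linear bandit algorithm overcomes sensing noise of fixed magnitude.

The main difficulty is circularity. The data of one arm are useful only if its estimate is accurate and the winning score is stable, and the latter depends on all the other estimates. We resolve this by an induction over all arms simultaneously. Posterior sampling keeps the process in a stable region during the early rounds, and within that region the errors contract.

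Section 2 formulates the problem and Section 3 recalls the algorithm. Section 4 presents the results, which Section 5 illustrates. Complete proofs are in the appendices.

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\|w\|_B=\sqrt{w^\top Bw}$. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\bar\Phi$.

## 2 Problem Formulation

At time $t$, arm $i\in[N]$ has reward and observation
$$r_i(t)=x_i(t)^\top\mu_i+\varepsilon_i(t),\qquad y_i(t)=Ax_i(t)+\xi_i(t)\in\mathbb R^d .$$
The contexts $x_i(t)\sim\mathcal N(0,\Sigma_x)$ are hidden. The sensing noises are copies of a mean-zero vector $\xi$ with covariance $\Sigma_\xi$, and the reward noises are sub-Gaussian with a common constant. All these variables are independent. The policy sees every $y_i(t)$, selects an arm $a(t)$, and receives $r_{a(t)}(t)$.

Let $z_i(t)=Ax_i(t)$ be the noiseless measurement, and suppose that $S=A\Sigma_xA^\top$ is positive definite. Define
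$$\beta_i=S^{-1}A\Sigma_x\mu_i,\qquad \eta_i=(S+\Sigma_\xi)^{-1}S\beta_i .$$
Then $\mathbb E[r_i\mid z_i]=z_i^\top\beta_i$, while $y_i^\top\eta_i$ is the best linear predictor of $r_i$ from $y_i$. The linear oracle selects $a^\star(t)=\arg\max_i y_i(t)^\top\eta_i$. We measure every policy against a stronger benchmark, which knows the parameters and has a noiseless sensor:
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(\max_{i\in[N]}z_i(t)^\top\beta_i-z_{a(t)}(t)^\top\beta_{a(t)}\Big).$$

**Remark 1.** If $A$ is invertible, this benchmark observes the contexts themselves. An additional Gaussian component of the sensing noise is covered by appending it to the context with zero reward coefficients. The benchmark is then free of the bounded component only.

Let $\Xi$ be the support of $\xi$, and let $h(u)=\max_{\xi\in\Xi}u^\top\xi$.

**Assumption 1 (Bounded Noise).** The set $\Xi$ is compact. There is $D<\infty$ such that the functions $F_u(x)=\mathbb P(h(u)-u^\top\xi\le x)$ satisfy $F_u(2x)\le DF_u(x)$ for all $u\in\mathbb R^d$ and $x>0$.

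This holds for every finitely supported law. It also holds, with $D=2^d$, for the uniform law on a convex body, as one sees by shrinking a cap by one half towards a maximizer. The size of $\Xi$ is unrestricted.

To let $N$ grow, we fix a bounded sequence $\mu_1,\mu_2,\dots$ and use its first $N$ terms. Put $s_i=\|\beta_i\|_S$ and $\bar s=\sup_i s_i$.

**Assumption 2 (Parameters).**

(a) All $\beta_i$ lie in a compact set $\mathcal B\not\ni0$, and for each $\beta\in\mathcal B$, the function $\beta^\top\xi$ has a unique maximizer over $\Xi$.

(b) For every $x>0$, the set $\{i:s_i>\bar s-x\}$ has positive lower density in the positive integers.

The maximizer in (a) is unique for Lebesgue-almost every $\beta$. For an ellipsoid it is always unique, and for a box it suffices that $\beta$ has no zero coordinate. Part (b) prevents a few arms from dominating. It holds if the $s_i$ are equal, and almost surely if the $\mu_i$ are drawn independently from one distribution.

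By *the model* we mean $A$, $\Sigma_x$, the noise laws, $\mathcal B$, and the sequence $(\mu_i)$.

## 3 Thompson Sampling with Bounded Sensing Noise

We study Algorithm 1 of Park and Faradonbeh (2024) without modification. Its only input is the posterior dispersion $v>0$.

> **Algorithm 1.** Start with $B_i(1)=I_d$ and $\widehat\eta_i(1)=0$. At each time $t$:
> 1. Draw $\widetilde\eta_i(t)\sim\mathcal N(\widehat\eta_i(t),v^2B_i(t)^{-1})$, independently for $i\in[N]$.
> 2. Pull $a(t)=\arg\max_i y_i(t)^\top\widetilde\eta_i(t)$.
> 3. For $i=a(t)$, set $B_i(t+1)=B_i(t)+y_i(t)y_i(t)^\top$ and $\widehat\eta_i(t+1)=B_i(t+1)^{-1}\big(B_i(t)\widehat\eta_i(t)+y_i(t)r_i(t)\big)$. Leave the other arms unchanged.

We keep the notation $\widehat\eta_i$, although this estimate turns out to approximate $\beta_i$. The number of pulls of arm $i$ before time $t$ is $n_i(t)$.

## 4 Theoretical Performance Analyses

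We first determine what the algorithm learns, and then bound its regret.

**Theorem 1 (Estimation Accuracy).** Under Assumptions 1 and 2, there are constants $v_0$ and $C$, depending only on the model, with the following property. Fix $v\ge v_0$ and let $N$ be sufficiently large. With probability at least $1-1/N$, for all $i\in[N]$ and all $t\ge N^C$,
$$\|\widehat\eta_i(t)-\beta_i\|\le C\sqrt{\frac{\log\log N}{\log N}} .$$

The distance between $\beta_i$ and $\eta_i$ does not depend on $N$. Thus, the algorithm corrects the attenuation without knowing $\Sigma_\xi$ and without repeated measurements. The dispersion $v$ need not grow with $N$ or with time.

**Proof Outline.** The winning score concentrates at a level $\tau\approx\bar s\sqrt{2\log N}$. We compare $\widehat\eta_i$ with $\theta_i=\tau\beta_i/(\tau+h(\beta_i))$, which predicts without error when the signal equals $\tau$ and the noise is extreme. Suppose that all estimates are within $\omega$ of these vectors, and within $\omega^2$ in the radial direction. Then the prediction errors of $\theta_i$ on the selected data are a small multiple of $\omega$, so least squares halves $\omega$. Before enough data are available, posterior sampling produces the same selection pattern. Appendix B gives the details. □

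**Theorem 2 (Regret).** In the setting of Theorem 1, with probability at least $1-1/N$, for all $T\ge N^C$,
$$\mathrm{Regret}(T)\le C\,T\,\frac{\log\log N}{\sqrt{\log N}} .$$

The benchmark earns about $\bar s\sqrt{2\log N}$ per round. So the reward diverges with $N$, while the additive loss vanishes. The proof is in Appendix C. The next result shows that both the linear dependence on $T$ and the rate in $N$ are unavoidable.

**Theorem 3 (Lower Bounds).** Let Assumptions 1 and 2 hold.

(i) Suppose that $\xi$ has a density $p$ with $\int|p(\xi+w)-p(\xi)|\,d\xi=O(\|w\|)$, as the uniform law on a convex body does. There is $c>0$ such that, for large $N$ and all $T$, every policy, even one that knows the model, satisfies
$$\mathbb E\,\mathrm{Regret}(T)\ge c\,T\,\frac{\log\log N}{\sqrt{\log N}} .$$

(ii) Let $\varrho=\sup_i\beta_i^\top S\eta_i/(\|\beta_i\|_S\|\eta_i\|_S)$. As $N\to\infty$, the linear oracle satisfies
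$$\mathbb E\,\mathrm{Regret}(T)\ge(1-\varrho-o(1))\,\bar s\,T\sqrt{2\log N}.$$
Moreover, $\varrho<1$ unless $\mathcal B$ contains an eigenvector of $S^{-1}\Sigma_\xi$.

When $\varrho<1$, Thompson sampling therefore outperforms the linear oracle by order $\sqrt{\log N}$ per round. Fitting the same regression on uniformly explored or inverse-propensity-weighted data would target $\eta_i$ and give up this gain.

**Proof Outline.** The largest signals differ by order $1/\sqrt{\log N}$, and noise with such a density prevents any policy from resolving differences that small. This gives (i). For (ii), the oracle exploits only the component of $z_i$ along $\eta_i$. See Appendix D. □

The preceding rates are slow in $N$, so it is natural to ask how many arms are needed before selection helps. For weak skewed noise, the answer is exact.

**Theorem 4 (Four Arms).** Fix $N\ge2$ and $v>0$. Let $A=\Sigma_x=I_d$, let all $\mu_i$ equal a unit vector $\beta$, and let $\xi=\alpha\zeta$, where $\zeta$ is bounded with mean zero. Let $M$ be the maximum of $N$ independent standard normal variables, and put
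$$\chi=(I_d-\beta\beta^\top)\,\mathbb E[(\beta^\top\zeta)^2\zeta],\qquad \Gamma_N=(\mathbb EM)^2+2\,\mathrm{Var}(M)-2 .$$
Almost surely, every limit point of $\frac1T\sum_{t\le T}\big(r_{a(t)}(t)-r_{a^\star(t)}(t)\big)$ equals
$$\tfrac12\,\alpha^6\|\chi\|^2\,(\mathbb EM)\,\Gamma_N+o(\alpha^6)\qquad(\alpha\to0),$$
with a deterministic bound on the remainder. Furthermore, $\Gamma_N<0$ for $N\in\{2,3\}$, and $\Gamma_N>0$ for all $N\ge4$.

Whenever $\chi\ne0$, the threshold depends on neither the dimension nor the noise law. The proof is in Appendix E.

## 5 Numerical Illustrations

**Many arms.** Let $A=\Sigma_x=I_2$ and $\mu_i=(k,1)^\top$ with $k>1$. Let $\xi$ be uniform on a centered rectangle with coordinate variances $2k^2-1$ and $1$. Both assumptions hold, $\eta_i$ is proportional to $(1,k)^\top$, and $\varrho=2k/(k^2+1)$. As $N\to\infty$, Thompson sampling earns the full benchmark reward. The linear oracle earns at most $80\%$ of it for $k=2$, and less than $20\%$ for $k=10$.

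**Few arms.** The tabulated moments of normal order statistics (Godwin, 1949) give the following values.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\mathbb EM$ | 0.5642 | 0.8463 | 1.0294 | 1.1630 | 1.2672 | 1.3522 |
| $\mathrm{Var}(M)$ | 0.6817 | 0.5595 | 0.4917 | 0.4475 | 0.4159 | 0.3919 |
| $\Gamma_N$ | −0.318 | −0.165 | 0.043 | 0.248 | 0.438 | 0.612 |

For $N\ge8$ we have $\mathbb EM>1.42>\sqrt2$, and hence $\Gamma_N>0$.

## 6 Concluding Remarks and Future Work

With bounded sensing noise, the best linear predictor does not limit what Thompson sampling can learn. Competition among many arms removes the attenuation bias and brings the algorithm to the optimal order of regret against a noiseless sensor.

We have not made the dependence of the constants on the dimension and the noise explicit, and the required number of arms in Theorems 1 and 2 may be very large. It remains open whether these theorems hold for every $v>0$, and whether they extend to non-Gaussian contexts whose tails are heavier than those of the noise.

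## Organization of Appendices

Appendix A fixes conventions and collects auxiliary lemmas. Appendices B to E prove Theorems 1 to 4, in that order.

## A Auxiliary Lemmas

Multiply $y,z,\xi$ by $S^{-1/2}$, and all parameter vectors in $\mathbb R^d$ by $S^{1/2}$. This preserves the scores and the assumptions, and changes the initial matrix to $B_0=S^{-1}$. Thus, we may assume that
$$z_i\sim\mathcal N(0,I_d),\qquad y_i=z_i+\xi_i,\qquad s_i=\|\beta_i\|,\qquad r_i=z_i^\top\beta_i+\varepsilon_i'.$$
By joint Gaussianity, $\varepsilon_i'$ is independent of $(z_i,\xi_i)$. It is $R$-sub-Gaussian for a common constant $R$. Fix $b\ge1$ with $\|\xi\|\le b$, and put $\ell=\sqrt{2\log N}$.

The proof uses a small number $\epsilon$, then a number $\omega_0\le\epsilon$ that is small in terms of $\epsilon$, and then $v\ge v_0\ge1$. Finally, $N$ is large in terms of all three. The constants $c,C$, and those in $O(\cdot)$, may change between lines. They depend only on the model, and not on $\epsilon,\omega_0,v,N$. Conditioning on the history before time $t$ is denoted by $\mathbb P_t$ and $\mathbb E_t$.

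The normal hazard rate at $q>0$ lies in $[q,q+1/q]$. Hence
$$e^{-2q'(q'-q)}\le\bar\Phi(q')/\bar\Phi(q)\le e^{-q(q'-q)},\qquad 1\le q\le q'. \tag{1}$$

Define $\tau$ by $\sum_{i\le N}\bar\Phi(\tau/s_i)=1$, and put
$$q_i=\frac{\tau}{s_i},\qquad \pi_i=\bar\Phi(q_i),\qquad u_i=\frac{\beta_i}{s_i},\qquad c_i=\frac{\tau}{\tau+h(\beta_i)},\qquad \theta_i=c_i\beta_i .$$
Since $N\bar\Phi(\tau/\bar s)\ge1$, we have $\tau\le\bar s\ell$. By Assumption 2(b), $N\bar\Phi(\tau/(\bar s-x))$ stays bounded for each small $x>0$. Therefore, uniformly in $i$,
$$\tau=(1-o(1))\bar s\ell,\qquad 0.9\ell\le q_i\le C\ell,\qquad N^{-C}\le\pi_i\le N^{-1+o(1)},\qquad 0\le1-c_i\le C/\ell. \tag{2}$$

Condition on the history, all posterior samples, and the observations of the other arms. The event $\{a(t)=i\}$ is then a half-space $\{u^\top y_i>q\}$, where $u=\widetilde\eta_i/\|\widetilde\eta_i\|$. The first lemma describes the observation on such an event.

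**Lemma 1.** Let $u$ be a unit vector and $q\in\mathbb R$. Put $z^\perp=z-(u^\top z)u$ and $G=h(u)-u^\top\xi$.

(a) Given $u^\top y>q$, the vector $z^\perp$ is standard normal on the orthogonal complement of $u$.

(b) There is $c_*>0$, depending only on $b$, such that $\mathbb P(|w^\top y|\ge c_*\mid u^\top y>q)\ge c_*$ for all unit vectors $w$.

(c) If $q\ge\ell/2$, then $\mathbb E[G^2\mid u^\top y>q]\le C\ell^{-2}$.

(d) If $q'=q-h(u)\in[\ell/2,C\ell]$, then $\ell^{-C}\bar\Phi(q')\le\mathbb P(u^\top y>q)\le\bar\Phi(q')$.

*Proof.* The vector $z^\perp$ is independent of $(u^\top z,\xi)$, which gives (a).

For (b), let $w^\perp=w-(w^\top u)u$ and write
$$w^\top y=(w^\top u)\,u^\top y+(w^\perp)^\top\xi+(w^\perp)^\top z^\perp.$$
If $\|w^\perp\|\ge1/(4b)$, the last term is an independent centered normal variable with variance at least $1/(16b^2)$, which suffices. Otherwise $|w^\top u|\ge1/2$. The event $u^\top y\ge1$ has conditional probability at least $\bar\Phi(1+b)$, and on it the first two terms sum to at least $1/4$ in absolute value. The last term does not oppose their sign with probability at least $1/2$.

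For (c), conditioning reweights the law of $G$ by the decreasing function $W(x)=\bar\Phi(q-h(u)+x)$. We have $\mathbb EW(G)\ge W(1/\ell)F_u(1/\ell)$. Split the range $G>1/\ell$ into the intervals $(2^k/\ell,2^{k+1}/\ell]$. By (1) and Assumption 1,
$$\frac{\mathbb E[G^2W(G)]}{\mathbb EW(G)}\le\ell^{-2}\Big(1+\sum_{k\ge0}(4D)^{k+1}e^{-(2^k-1)/3}\Big).$$

For (d), the probability equals $\mathbb EW(G)\le W(0)$. For the lower bound, $W(1/\ell)\ge cW(0)$ by (1), and $F_u(1/\ell)\ge D^{-\lceil\log_2(2b\ell)\rceil}$. □

**Lemma 2.** Let $X_t\ge0$ be determined by the end of round $t$. With probability at least $1-2N^{-3}$, for all $T$, with sums over $t\le T$,
$$\sum\mathbb E_t(1-e^{-X_t})-2\ell^2\le\sum X_t\le\sum\mathbb E_t(e^{X_t}-1)+2\ell^2 .$$
In particular, if $X_t\le1$, then $\frac12\sum\mathbb E_tX_t-2\ell^2\le\sum X_t\le2\sum\mathbb E_tX_t+2\ell^2$.

*Proof.* For either sign, $\exp\big(\pm\sum X_t-\sum\mathbb E_t(e^{\pm X_t}-1)\big)$ is a nonnegative supermartingale starting at one. Apply Ville's inequality, and use $3\log N\le2\ell^2$. □

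For $\sqrt{\log\ell}/\ell\le\omega\le\omega_0$, define
$$\delta=\ell\omega^2,\qquad\Lambda=\ell^2\omega^2,\qquad U_i(\omega)=\{\theta:\|\theta-\theta_i\|\le\omega,\ |\beta_i^\top(\theta-\theta_i)|\le\omega^2\}.$$
Note that $\omega\le\delta$ and $\ell\le e^{\Lambda}\le N^2$.

**Lemma 3.** There is a constant $K\ge1$ such that every $\theta\in U_i(\omega)$ satisfies
$$\frac{\tau-h(\theta)}{\|\theta\|}=q_i+O(\delta), \tag{3}$$
as well as
$$\mathbb P(\theta^\top y>\tau-K\delta)\ge\pi_ie^{10\Lambda},\qquad \mathbb P(\theta^\top y>\tau+K\delta)\le\pi_ie^{-10\Lambda},\qquad \mathbb P(\theta^\top y>\tau+2K\delta)\ge\pi_ie^{-C\Lambda}.$$

*Proof.* We have $\|\theta\|=c_is_i+O(\omega^2)$ and $h(\theta)=c_ih(\beta_i)+O(\omega)$. Together with the identity $\tau-c_ih(\beta_i)=c_i\tau$, these give (3).

By Lemma 1(d) and (1), for $|x|\le2K\delta$, the probability $\mathbb P(\theta^\top y>\tau+x)$ is within a factor $e^{C\Lambda}$ of $\bar\Phi(q_i+x/\|\theta\|)$. This $C$ does not depend on $K$, provided that $K\omega_0^2$ is small. Apply (1) again and take $K$ large. □

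## B Proof of Theorem 1

Consider the *levels* $\omega_k=2^{-k}\omega_0$ for $0\le k\le k^*$, where $k^*$ is the last index with $\omega_k\ge\sqrt{\log\ell}/\ell$. In this appendix and the next, Lemma 2 and the self-normalized bound (9) are applied to at most $N\ell^C$ processes, all specified in advance. We work on the event that all these bounds hold, which has probability at least $1-1/N$.

Fix a level $\omega$. Call round $t$ **sound** if, for every $i$, either $\widehat\eta_i(t)\in U_i(\omega)$ or $\|\widehat\eta_i(t)-\theta_i\|_{B_i(t)}\le v\ell\omega$. Set $\vartheta_i=\widehat\eta_i(t)$ in the first case and $\vartheta_i=\theta_i$ otherwise. In both cases, $\vartheta_i\in U_i(\omega)$.

Given the history, the scores $\sigma_i=y_i^\top\widetilde\eta_i$ are independent. They can be written as $\sigma_i=y_i^\top\widehat\eta_i+v\|y_i\|_{B_i^{-1}}g_i$, where $g_i$ is standard normal and independent of $y_i$. In a sound round, the Cauchy–Schwarz inequality gives
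$$v\|y_i\|_{B_i^{-1}}(g_i-\ell\omega)\le\sigma_i-\vartheta_i^\top y_i\le v\|y_i\|_{B_i^{-1}}(g_i+\ell\omega). \tag{4}$$

Let $K',L\ge1$ be constants chosen in Lemma 4. Put $\rho_i=q_i+K'\delta$ and $\gamma=\omega^2/(2Lv)$. For a pull of arm $i$, we drop the indices from $y,z,\xi$. We define $z^\perp$ and $G$ as in Lemma 1, using $u=\widetilde\eta_i/\|\widetilde\eta_i\|$.

A pull is **informative** if $\|y\|\le L\ell$ and $\|y\|_{B_i^{-1}}>\gamma$. It is **regular** if its round is sound, it is not informative, and
$$\|z\|\le\rho_i,\qquad g_i\le L\ell,\qquad \sigma_i>\tau-K\delta,\qquad \|z^\perp\|\le K'\ell\omega. \tag{5}$$

The *weight* of a pull is $1+\|z\|^2/\ell^2$. Among the rounds before $t$, let $m(t)$ be the number of sound ones. Let $J_i(t)$ be the total weight of the irregular pulls of arm $i$, and $J_i^0(t)$ the total weight of its pulls in unsound rounds. Finally, put $H=\ell^2$ at level $\omega_0$, and $H=N$ at the other levels.

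The next lemma shows that irregular pulls are rare.

**Lemma 4.** There are constants $C_0,K',L\ge1$ such that $\rho_i+b\le L\ell$ and, with $\nu_i=\pi_ie^{-C_0\Lambda}$, for all $i$ and $t$,
$$\nu_im(t)\le2n_i(t)+CH, \tag{6}$$
$$J_i(t)\le J_i^0(t)+C\ell^{-4}n_i(t)+CH. \tag{7}$$

*Proof.* **Lower bounds on scores.** We use the optimism of posterior samples, as in Agrawal and Goyal (2013). In a sound round, (4) and $\bar\Phi(\ell\omega)\ge e^{-\Lambda}$ give $\mathbb P_t(\sigma_i>x)\ge e^{-\Lambda}\mathbb P_t(\vartheta_i^\top y_i>x)$ for all $x$. By Lemma 3, independence, and $\sum_i\pi_i=1$, for a suitable $C_0$,
$$\mathbb P_t\big(\max_j\sigma_j\le\tau-K\delta\big)\le\exp(-e^{9\Lambda})\le e^{-\ell^9},\qquad \mathbb P_t(\sigma_i>\tau+2K\delta)\ge2\nu_i. \tag{8}$$

**Choice of constants.** We have $\mathbb P(\|z\|>q)\le Cq^{d}\bar\Phi(q)$ for $q\ge1$. Rescaling $z$ by $(1-2/\ell^2)^{1/2}$ and using (1), we obtain
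$$\mathbb E\big[e^{1+\|z\|^2/\ell^2};\ \|z\|>\rho_i\big]\le C\,\mathbb P(\|z\|>\rho_i-C/\ell)\le C\ell^d\pi_ie^{-K'\Lambda/2}.$$
Choose $K'$ so that this is at most $\ell^{-4}\nu_i$, and so that $\mathbb P(\|z\|>K'\sqrt{\log\ell})\le\ell^{-4}$. Since $\nu_i\ge N^{-C}$, we can then choose $L$ with $\rho_i+b\le L\ell$, such that $\bar\Phi(L\ell)$ and $\mathbb P(\|y\|>L\ell)$ are both at most $N^{-2}\nu_i$.

**Informative pulls.** Form a matrix $B'\preceq B_i$ from $B_0$ and the informative pulls of arm $i$ only. Each such pull multiplies $\det B'$ by at least $1+\gamma^2$. After $n$ of them, $(1+\gamma^2)^n\le(1+Cn\ell^2)^d$. Hence each arm has at most $C\gamma^{-2}\log(\ell/\gamma)\le\min(H,\ell^5)$ informative pulls over all time.

**Proof of (6).** Call a sound round *calm* if $\mathbb P_t(\max_j\sigma_j>\tau+2K\delta)\le1/2$. In any sound round, with conditional probability at least $3/4$, all arms satisfy
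$$\vartheta_j^\top y_j\le\tau+K\delta,\qquad g_j\le L\ell,\qquad\|y_j\|\le L\ell.$$
If the winning score also exceeds $\tau+2K\delta$, then (4) shows that the pull is informative. So a sound round that is not calm yields an informative pull with probability at least $1/4$. By Lemma 2, there are at most $N\ell^6$ such rounds.

In a calm round, (8) and independence give $\mathbb P_t(a(t)=i)\ge\nu_i$. Lemma 2 then yields
$$n_i(t)\ge\tfrac12\nu_i\big(m(t)-N\ell^6\big)-2\ell^2 .$$
By (2), $\nu_iN\ell^6\le N^{o(1)-2\omega^2}$. This is at most $1$ at level $\omega_0$, and at most $N$ at every level. Thus (6) holds.

**Proof of (7).** Consider the pulls of arm $i$ in sound rounds. Apply the first form of Lemma 2 to the weights of those with $\|z\|>\rho_i$. Their total is at most $\ell^{-4}\nu_im(t)+2\ell^2$. Every remaining pull has weight at most $C$, so it suffices to count the remaining irregular ones.

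At most $H$ pulls are informative. By (8), the choice of $L$, and Lemma 2, at most $C\ell^{-4}\nu_im(t)+C\ell^2$ pulls violate the second or third condition in (5). By Lemma 1(a), a pull violating the fourth condition occurs with probability at most $\ell^{-4}\mathbb P_t(a(t)=i)$. Two applications of Lemma 2 bound the number of these pulls by $C\ell^{-4}n_i(t)+C\ell^2$. Adding the bounds and using (6) proves (7). □

Next, we control the prediction error of $\theta_i$ on a regular pull. By the definition of $c_i$, this error is
$$e:=\beta_i^\top z-\theta_i^\top y=(1-c_i)(\beta_i^\top z-\tau)+c_i\big(h(\beta_i)-\beta_i^\top\xi\big).$$

**Lemma 5.** If $\omega_0$ is small in terms of $\epsilon$, every regular pull of arm $i$ satisfies
$$\|y-q_iu_i\|\le C\ell\omega,\qquad|\beta_i^\top z-\tau|\le C\delta,\qquad u^\top y>\ell/2,\qquad|e|\le C(G+\epsilon\omega).$$

*Proof.* The pull has $\|y\|\le L\ell$ and is not informative. Hence (4) gives $\vartheta_i^\top y\ge\sigma_i-\delta\ge\tau-(K+1)\delta$. Let $w=\vartheta_i/\|\vartheta_i\|$. Since $\vartheta_i^\top\xi\le h(\vartheta_i)$, equation (3) gives
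$$q_i-C\delta\le w^\top z\le\|z\|\le q_i+K'\delta .$$
Expanding the square, $\|z-q_iw\|^2\le C\ell\delta=C\ell^2\omega^2$. As $\|w-u_i\|\le C\omega$, we get $\|z-q_iu_i\|\le C\ell\omega$. This proves the first claim, because $b\le\ell\omega$. The second follows from the identity $2q_iu_i^\top z=\|z\|^2+q_i^2-\|z-q_iu_i\|^2$.

Next, $|u^\top z|\ge\|z\|-\|z^\perp\|\ge3\ell/4$, while $\sigma_i>0$ implies $u^\top z\ge-b$. So $u^\top z\ge3\ell/4$, which proves the third claim. It also gives $\big\|u-z/\|z\|\big\|\le C\omega$, and therefore $\|u-u_i\|\le C\omega$.

Let $\xi^\star$ maximize $\beta_i^\top\xi$ over $\Xi$, and put $G_i=\beta_i^\top(\xi^\star-\xi)\ge0$. Then
$$G_i=s_iu^\top(\xi^\star-\xi)+s_i(u_i-u)^\top(\xi^\star-\xi)\le CG+C\omega\|\xi^\star-\xi\|.$$
There is $\kappa=\kappa(\epsilon)>0$, uniform over $\mathcal B$, such that $\|\xi^\star-\xi\|\ge\epsilon$ implies $G_i\ge\kappa$. Otherwise, compactness would produce a vector in $\mathcal B$ with two maximizers. Hence $\|\xi^\star-\xi\|\le\epsilon+2bG_i/\kappa$. For small $\omega_0$, this yields $G_i\le C(G+\epsilon\omega)$. Finally, $|e|\le C\delta/\ell+G_i$ and $\delta/\ell=\omega^2\le\epsilon\omega$. □

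We can now prove the contraction.

**Lemma 6.** Write $n=n_i(t)$, $J=J_i(t)$, $B=B_i(t)$ and $\Delta=\widehat\eta_i(t)-\theta_i$. For all $i$ and $t$,
$$\|\Delta\|_B^2\le C(\epsilon^2\omega^2n+J+\ell^2).$$
Moreover, if $\epsilon$ is a sufficiently small constant, then $\widehat\eta_i(t)\in U_i(\omega/2)$ whenever
$$J+\ell^2\le\epsilon^2\omega^2n. \tag{$*$}$$

*Proof.* With sums over the pulls of arm $i$ before time $t$,
$$B\Delta=\sum ye+\sum y\varepsilon'-B_0\theta_i .$$
The last term has bounded $B^{-1}$-norm.

For the first term, $\|\sum ye\|_{B^{-1}}^2\le\sum e^2$. On any pull, $e^2$ is at most $C$ times the weight, so the irregular pulls contribute at most $CJ$. By Lemma 1(c),
$$\mathbb E_t\big[G^2;\ a(t)=i,\ u^\top y>\ell/2\big]\le C\ell^{-2}\,\mathbb P_t(a(t)=i).$$
Since $G\le2b$, Lemmas 2 and 5 bound the contribution of the regular pulls by $C(\ell^{-2}n+\ell^2+\epsilon^2\omega^2n)$. Here $\ell^{-2}\le\epsilon^2\omega^2$ for large $N$.

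For the second term, we use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable regressors and conditionally $R$-sub-Gaussian noise, it gives, with probability at least $1-N^{-3}$ and for all $t$,
$$\Big\|\sum y\varepsilon'\Big\|_{B^{-1}}^2\le R^2\log\frac{\det B}{\det B_0}+6R^2\log N. \tag{9}$$
The total weight of all pulls is at most $Cn+J$. So the first logarithm is at most
$$d\log\big(1+C\ell^2(n+J)\big)\le C\log\ell+C\ell^{-4}(n+J).$$
This proves the first claim.

Take a $c_*/(2L\ell)$-net of the unit sphere with at most $(C\ell)^d$ points. By Lemmas 1(b) and 2, for each point $w$ of the net, at least $cn-C\ell^2$ pulls satisfy $|w^\top y|\ge c_*$. All but $J$ of these are regular, and so have $\|y\|\le L\ell$. Approximating any unit vector by a point of the net gives
$$\lambda_{\min}(B)\ge cn-C(J+\ell^2).$$

Under $(*)$ we therefore have $\lambda_{\min}(B)\ge cn$ and $\|\Delta\|_B^2\le C\epsilon^2\omega^2n$. Hence $\|\Delta\|\le C\epsilon\omega$. At least $n/2$ pulls are regular, so one of them has $|y^\top\Delta|\le C\epsilon\omega$. For that pull, Lemma 5 gives
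$$q_i|u_i^\top\Delta|\le|y^\top\Delta|+\|y-q_iu_i\|\,\|\Delta\|\le C\epsilon\ell\omega^2 .$$
Thus $|\beta_i^\top\Delta|\le C\epsilon\omega^2$. It remains to fix $\epsilon$ with $C\epsilon\le1/4$. □

We complete the proof of Theorem 1 in two steps.

**Step 1: every round is sound at level $\omega_0$.** Suppose that all rounds before $t$ are sound, which is vacuous for $t=1$. Then (7) gives $J\le C\ell^{-4}n+C\ell^2$ for each arm.

If $(*)$ holds for arm $i$, then $\widehat\eta_i(t)\in U_i(\omega_0)$ by Lemma 6. If it fails, then $\epsilon^2\omega_0^2n<C\ell^{-4}n+C\ell^2$. For large $N$, this implies $\epsilon^2\omega_0^2n\le C\ell^2$ and $J\le C\ell^2$. Lemma 6 then gives $\|\Delta\|_B\le C_1\ell$ for a constant $C_1$. Therefore round $t$ is sound, provided that $v\ge v_0:=\max(1,C_1/\omega_0)$.

**Step 2: descending through the levels.** We construct deterministic times $t_1\le\dots\le t_{k^*+1}$ such that $(*)$ holds at level $\omega_k$ for all arms and all $t\ge t_{k+1}$.

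Choose $t_1\le N^C$ with $\nu_it_1\ge N^3$ for every arm and level. For $t\ge t_1$, Step 1 and (6) give $n_i(t)\ge N^2$. Then (7) gives $(*)$ at level $\omega_0$.

Now let $k\ge1$, and let $\Lambda$, $\delta$ and $\nu_i$ refer to level $\omega_k$. By Lemma 6 at the previous level, every round $t\ge t_k$ is sound at level $\omega_k$. Hence $J_i^0(t)$ is at most the total weight of the pulls before $t_k$.

By $(*)$ at the previous level, this weight is at most $C$ times the number of pulls that are regular at that level. Each such pull has $\beta_i^\top z\ge\tau-C\delta$, by Lemma 5. By (1), this event has probability at most $\pi_ie^{C\Lambda}$ in each round. Lemma 2 therefore gives a constant $C_2$ with
$$J_i^0(t)\le C\big(t_k\pi_ie^{C\Lambda}+\ell^2\big)\le t_k\nu_ie^{C_2\Lambda}.$$

Set $t_{k+1}=\lceil t_ke^{(C_2+4)\Lambda}\rceil$. For $t\ge t_{k+1}$ we have $m(t)\ge t/2$, so (6) gives $n_i(t)\ge\nu_it/8\ge N^2$. By (7),
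$$J+\ell^2\le8e^{-4\Lambda}n+C\ell^{-4}n+CN\le C\ell^{-4}n\le\epsilon^2\omega_k^2n,$$
which is $(*)$.

The values of $\Lambda$ form a geometric sequence with sum at most $\frac43\ell^2\omega_0^2$. Hence $t_{k^*+1}\le N^C$. From that time on, Lemma 6 gives $\|\widehat\eta_i(t)-\theta_i\|\le\omega_{k^*}/2\le\sqrt{\log\ell}/\ell$. Since $\|\theta_i-\beta_i\|\le C/\ell$, the theorem follows. ∎

## C Proof of Theorem 2

Work at the last level $\omega=\omega_{k^*}$, where $\delta\le4(\log\ell)/\ell$, and let $T\ge t_{k^*+1}$. A regular pull of arm $i$ has $\tau-\beta_i^\top z\le C\delta$. For any other pull, this quantity is at most $C\ell$ times the weight. By $(*)$, $\sum_iJ_i(T+1)\le\omega^2T$. Therefore
$$\sum_{t\le T}\big(\tau-\beta_{a(t)}^\top z_{a(t)}(t)\big)\le C\delta T+C\ell\omega^2T\le C\delta T .$$

Next, let $X_t=(\max_i\beta_i^\top z_i(t)-\tau)_+$. By (1) and $\sum_i\pi_i=1$, we have $\mathbb P(X_t>x)\le e^{-c\ell x}$. Hence $\mathbb E(e^{X_t}-1)\le C/\ell$, and Lemma 2 gives $\sum_{t\le T}X_t\le CT/\ell+2\ell^2$. Adding the two bounds yields $\mathrm{Regret}(T)\le CT(\log\ell)/\ell$. ∎

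## D Proof of Theorem 3

Let $V=\max_i\beta_i^\top z_i$. By (1) and independence, $\mathbb P(V\le\tau-x)\le\exp(-e^{c\ell x})$ for $0\le x\le c\ell$. The event $V\le\tau-c\ell$ contributes $o(1/\ell)$ to $\mathbb E(\tau-V)_+$, by the Cauchy–Schwarz inequality and $V\ge\beta_1^\top z_1$. Integrating the tail, we get
$$\mathbb EV\ge\tau-C/\ell. \tag{10}$$

**(i)** Let $f_i(y)=\mathbb E[\beta_i^\top z\mid y]$. For every $x$, the expected reward of any policy in one round is at most
$$\mathbb E\max_if_i(y_i)\le x+\sum_i\mathbb E(f_i(y)-x)_+ .$$
Take $x=\tau-c'(\log\ell)/\ell$. By (1), a small constant $c'>0$ ensures that $\sum_i\bar\Phi(x/s_i)\le\ell$.

Fix $i$. Put $Z=u_i^\top z$, $q=x/s_i$, $q'=q-2/q$, and $\psi(w)=\mathbb P(f_i(y)>x\mid Z=w)$. The condition on the density makes $\psi$ Lipschitz with a constant $C$. Discarding the negative contribution of $Z\le q'$, we obtain
$$\frac{\mathbb E(f_i(y)-x)_+}{s_i}=\mathbb E[(Z-q)\psi(Z)]\le\psi(q)\,\mathbb E[Z-q;\,Z>q']+C\,\mathbb E[(Z-q)^2;\,Z>q'].$$
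The first term is nonpositive, since $\mathbb E[Z\mid Z>q']\le q'+1/q'\le q$. The second is at most $C\ell^{-2}\bar\Phi(q)$, by (1). Summing over $i$, every policy earns at most $\tau-c'(\log\ell)/\ell+C/\ell$ per round. Comparison with (10) proves (i).

**(ii)** Let $w_i=\eta_i/\|\eta_i\|$. The choice $a^\star$ depends on $z_i$ only through $w_i^\top z_i$, and $0<\beta_i^\top w_i\le\varrho\bar s$. So the expected reward of the oracle is
$$\mathbb E\big[(\beta_{a^\star}^\top w_{a^\star})\,w_{a^\star}^\top z_{a^\star}\big]\le\varrho\bar s\,\mathbb E\max_i|w_i^\top z_i|\le\varrho\bar s\sqrt{2\log(2N)} .$$
Combine this with (10) and (2). Finally, in the original coordinates, $(S+\Sigma_\xi)^{-1}S\beta$ is parallel to $\beta$ only if $\beta$ is an eigenvector of $S^{-1}\Sigma_\xi$. The last claim follows from the compactness of $\mathcal B$. ∎

## E Proof of Theorem 4

Here $N$ is fixed, constants may depend on it but not on $\alpha$, and $\alpha$ is small enough that $\|\xi\|\le1$. All arms have the same $\eta=\beta-\alpha^2\mathrm{Cov}(\zeta)\beta+O(\alpha^4)$.

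**The reward function.** By Bayes' rule, with expectations over $\zeta$ alone,
$$f(y):=\mathbb E[\beta^\top z\mid y]=\beta^\top y-\alpha\,\frac{\mathbb E\big[\beta^\top\zeta\,e^{\alpha\zeta^\top y-\alpha^2\|\zeta\|^2/2}\big]}{\mathbb E\,e^{\alpha\zeta^\top y-\alpha^2\|\zeta\|^2/2}} .$$
Since $\zeta$ is bounded, the third derivative of the ratio in $\alpha$ is $O((1+\|y\|)^3)$. Taylor's theorem gives
$$f(y)=\eta^\top y+\alpha^3Q(y)+O\big(\alpha^4(1+\|y\|)^3\big),\qquad Q(y)=-\tfrac12\mathbb E\big[\beta^\top\zeta\,\big((\zeta^\top y)^2-\|\zeta\|^2\big)\big]. \tag{11}$$
For $g\perp\beta$, the part of $Q(s\beta+g)$ that is odd in $g$ equals $-s\chi^\top g$.

**The estimates.** Whatever the posterior samples are, the score of arm $i$ is the only positive one with probability at least $\bar\Phi(1)^N$. Lemma 1(b) uses only the boundedness of the noise, so $\mathbb E_t[y_iy_i^\top;a(t)=i]\succeq cI_d$. By the strong law for martingale differences with bounded variances, almost surely $B_i(T)^{-1}\to0$ and, as $T\to\infty$,
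$$\widehat\eta_i(T)-\eta=\Big(\sum_{t<T}\mathbb E_t[y_iy_i^\top;a(t)=i]\Big)^{-1}\sum_{t<T}\mathbb E_t\big[y_i(f(y_i)-\eta^\top y_i);a(t)=i\big]+o(1). \tag{12}$$
By (11), $\limsup_T\|\widehat\eta_i(T)-\eta\|\le C\alpha^3$.

Let $Y=M\beta+g$, where $g$ is an independent standard normal vector orthogonal to $\beta$. This is the observation selected by the rule $\arg\max_i\beta^\top y_i$ when $\alpha=0$. By the preceding bound, for large $t$, the conditional law of $(a(t),y_{a(t)})$ is close in total variation to that of $Y$ paired with an independent uniform arm. The distance has a deterministic bound that vanishes with $\alpha$, and moments of every order are uniformly bounded. Hence (11) and (12) give
$$\limsup_T\|\widehat\eta_i(T)-\eta-\alpha^3w\|=o(\alpha^3),\qquad w=(\mathbb EYY^\top)^{-1}\,\mathbb E[YQ(Y)]. \tag{13}$$
The component of $w$ orthogonal to $\beta$ is $\mathbb E[gQ(Y)]=-(\mathbb EM)\chi$.

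**The gain.** Take any vectors $w_j$ that tend to $w$ as $\alpha\to0$, and let $I=\arg\max_j(\eta+\alpha^3w_j)^\top y_j$. Write $y_j=s_j\eta/\|\eta\|+g_j$ with $g_j\perp\eta$. For $j\ne k$, on the event $\{I=j,\ a^\star=k\}$, substitute $s_j=s$ and $s_k=s+\alpha^3x$. The Jacobian is $\alpha^3$, and $0\le x\le C(\|y_j\|+\|g_k\|)$ on this event.

As $\alpha\to0$, the indicator of the event converges almost everywhere to that of
$$0<x<X:=w^\top(g_j-g_k),\qquad s_l<s\ \text{ for all }l\ne j,k .$$
By (11), $\alpha^{-3}(f(y_j)-f(y_k))\to X'-x$, where $X'=Q(s\beta+g_j)-Q(s\beta+g_k)$. The density of $y$ is at most $Ce^{-\|y\|^2/4}$, and it converges locally uniformly to the standard normal density. By dominated convergence,
$$\alpha^{-6}\,\mathbb E[f(y_I)-f(y_{a^\star})]\to N(N-1)\int\phi(s)^2\Phi(s)^{N-2}\,\mathbb E\big[X_+X'-\tfrac12X_+^2\big]\,ds .$$

Exchanging $g_j$ and $g_k$ changes the signs of both $X$ and $X'$. So the inner expectation equals
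$$\tfrac12\mathbb E[XX']-\tfrac14\mathbb E[X^2]=\|\chi\|^2\big(s\,\mathbb EM-\tfrac12(\mathbb EM)^2\big).$$
Integration by parts gives
$$N(N-1)\int\phi^2\Phi^{N-2}=\mathbb EM,\qquad N(N-1)\int s\,\phi^2\Phi^{N-2}=\mathbb E[M^2]-1.$$
The limit is therefore $\frac12\|\chi\|^2(\mathbb EM)\Gamma_N$.

The expected reward of a linear rule is bounded, and it is continuous in the rule's nonzero parameters. Since the posterior covariances tend to zero, (13) shows that every limit point of $\mathbb E_t[r_{a(t)}(t)-r_{a^\star(t)}(t)]$ has the stated expansion. The martingale strong law transfers it to the realized averages. The signs of $\Gamma_N$ were determined in Section 5. ∎
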